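# Safe Global Tuning of Sparsely Coupled Linear PID Loops in Nearly Linearly Many Trials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Safe Bayesian optimization (BO) with additive kernels aims to tune many controllers with a number of trials that grows linearly with their number. Its guarantees assume that the performance metric lies in a prescribed function space, and they cover only a safely reachable region. This article obtains nearly linear scaling from the structure of feedback instead. Consider $m$ PID loops on an unknown discrete-time linear plant of any order. The initial controller has integral action and is exponentially stabilizing, and the task excites every axis, with bounds independent of $m$. Each trial returns one number, the total error energy, with noise variance $O(m)$. If the unknown coupling is approximately sparse, though possibly strong, then $O(m\log m)$ safe trials certify every controller that meets the safety limits with a fixed slack, in all connected components. They also yield a controller that is globally near-optimal among these. This order is optimal for certification. For dense coupling with bounded row and column sums, $O(m^2)$ trials suffice. The key step shows that the first- and second-order additive components of the error energy determine stability, error and control effort globally, with a Hölder estimate independent of $m$. The bounds are polynomial in the inverse accuracy. Their constants are not explicit, and computational efficiency is not claimed.**

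***Index Terms*—Additive models, controller tuning, decentralized PID control, safe exploration, sample complexity.**

## I. Introduction

Controllers for multi-axis machines are often tuned by repeating a task and recording a scalar score. BO is a standard tool for this purpose [3], and safe BO restricts the trials to settings that have been certified beforehand [4], [5]. Because trials are costly, a central question is how their number depends on the number of loops.

Wang et al. [1] tuned three coupled PID loops of a gantry robot by safe BO with additive Gaussian kernels. They argued that additivity makes the number of iterations linear in the dimension. Their convergence theorem, like that of the companion paper [2], gives a covering bound that is exponential in the dimension. The information-gain bound of Prajapat et al. [6] is polynomial if the metric has bounded norm in the reproducing kernel Hilbert space (RKHS) of a low-order additive kernel. Such assumptions are hard to justify [8]. Coupled loops can produce interactions of every order, and Section IV shows that the infinite-horizon form of the objective in [1] lies in no Gaussian RKHS.

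The usual guarantees also compare only with controllers that can be reached by successive safe expansions [4], [6], [7]. Methods designed to leave that region use state monitoring with backup controllers [9], or data from related tasks [10]. Outside BO, cost evaluations suffice for globally optimal linear-quadratic state feedback [11], and random search converges almost surely to near-optimal PID gains for a class of second-order systems [12]. Iterative feedback tuning uses recorded signals and is local [13]. All stabilizing gains of one loop can be computed from a measured frequency response [14]. To the author's knowledge, no earlier result certifies the safe set of many coupled loops from scalar scores in a polynomial number of trials without assuming an RKHS model for those scores.

This article makes the following contributions for linear plants that satisfy the stability, coupling and excitation assumptions of Section II.

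1) The one-loop and two-loop components of the error energy, known on a small cube of gains, determine the closed loop up to phases that affect neither safety nor performance. The estimate does not deteriorate with $m$ (Theorem 2).

2) A nonadaptive design that never leaves this cube certifies the safe set and finds a global optimum, both up to a prescribed slack. For noise variance $O(m)$, it takes $O(m\log m)$ trials under approximately sparse coupling and $O(m^2)$ trials under summable coupling (Theorem 1).

3) For noise variance of order $m$, every safe algorithm needs $\Omega(m\log m)$ trials for certification. Optimization alone needs $\Omega(m)$ trials (Theorem 3).

The proofs use several known ideas: the polygonal slices of the stabilizing PID set [15], [16], anchored additive decompositions [17], the passage from entrywise to operator-norm error for sparse matrices [18], and median-of-means estimation [19].

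Section II states the problem. Section III gives the method and its analysis. Section IV gives two examples, and Section V concludes.

## II. Problem Statement

### A. Coupled PID Loops

Let $z$ denote the unit delay and $\mathbb T$ the unit circle. All signals and transfer functions have real coefficients. Write $X^*(z)=X(1/z)^\top$, which is the conjugate transpose on $\mathbb T$. Matrix norms are spectral norms.

The plant is an unknown $m\times m$ power series $P(z)$ with $P(0)=0$. The PID law of loop $j$ is

$$u_j=\frac{c_j(z)}{1-z}\,e_j,\qquad c_j=K_p(1-z)+K_iT_s+\frac{K_d}{T_s}(1-z)^2,$$

where $e=r-Pu$ is the tracking error. The initial controller $C^0=\operatorname{diag}(c_j^0)$ is known and has nonzero integral gains. Scale the inputs so that $c_j^0(1)=1$. Every decentralized PID controller can then be written as $C^0+\Delta_a$, where

$$a=(a_1,\dots,a_m)\in(\mathbb R^3)^m,\quad \Delta_a=\operatorname{diag}(p_{a_j}),\quad p_t(z)=t_0+t_1z+t_2z^2 .$$

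With $W=(1-z)I+PC^0$ and $T=W^{-1}P$, the error is

$$e_a=Q_ae_0,\qquad Q_a=(I+T\Delta_a)^{-1},\qquad e_0=(1-z)W^{-1}r. \tag{1}$$

Fix known numbers $\rho>1$, $B\ge1$ and $q\in(0,1]$, and a known nonzero polynomial $\psi$. Take $B$ large enough that $|c_j^0|\le B$ on $\mathbb T$.

*Assumption 1 (stability and coupling):* $W^{-1}$ and $T$ are holomorphic in $|z|<\rho$. The numbers $b_{il}=\sup_{|z|<\rho}|T_{il}(z)|$ satisfy $\sum_l b_{il}^q\le B^q$ and $\sum_l b_{li}^q\le B^q$ for every $i$.

For $q=1$, this bounds the total coupling into and out of each axis. For $q<1$, it expresses approximate sparsity, such as a bounded number of neighbors or exponential decay along a lattice. The coupling pattern is unknown, and $B$ need not be small. In both cases, the row and column sums of $b$ are at most $B$. We often use the fact that a common bound on absolute row and column sums also bounds the spectral norm.

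Since $TC^0=I-(1-z)W^{-1}$, we have

$$T(0)=0,\qquad T(1)=I. \tag{2}$$

*Assumption 2 (excitation):* $e_0=(1-z)\psi v$, where each $v_j$ is holomorphic and bounded by $B$ in $|z|<\rho$, and $|v_j|\ge1/B$ on $\mathbb T$.

For a contour of finite duration that returns to the origin, $r$ is a polynomial and $\psi$ can be the common factor of its entries. For a fixed exponentially stable closed loop, both assumptions then hold for some $\rho$ and $B$ as soon as no $v_j$ vanishes on $\mathbb T$.

A *model* is any pair $(T,v)$ that satisfies (2) and the conditions on $T$ and $v$ in these assumptions.

### B. Safety-Critical Control Optimization

A controller $a$ is *stabilizing* if $\det(I+T\Delta_a)$ has no zero in $|z|\le1$. For such $a$, define

$$E(a)=\sum_{k\ge0}\|e_a[k]\|^2,\qquad U(a)=\sum_{k\ge0}u_a[k]^\top Ru_a[k],\qquad \mu(a)=\sup_{\mathbb T}\|Q_a\|,$$

where $R$ is known and diagonal with entries in $[0,1]$. For other $a$, all three are $+\infty$. The error energy $E$ and the effort $U$ underlie the performance and safety functions of [1]. The quantity $\mu$ measures robustness: it is the peak amplification of the error relative to the initial controller. Each model defines its own $E$, $U$ and $\mu$.

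*Definition 1:* Let $M\ge2$, and let $\mathcal A\subset[-M,M]^{3m}$ be the admissible set. Put

$$\mathcal S^\epsilon=\{a\in\mathcal A:\ \mu(a)\le M-\epsilon,\ \ U(a)\le U_{\max}-\epsilon m\}.$$

The *safe set* is $\mathcal S^0$. It need not be connected.

*Assumption 3 (safe start):* For a known $r_0\le1/(24B)$, the cube $\mathcal K=[-r_0,r_0]^3$ satisfies $\mathcal K^m\subset\mathcal S^0$.

On $\mathcal K^m$, the Neumann series gives $\mu\le8/7$ and $|U(a)-U(0)|\le C(B,\psi)\,r_0m$. Hence, if the initial controller has an effort slack proportional to $m$, a small $r_0$ independent of $m$ meets both safety limits.

A trial at $a$ returns only $E(a)$ plus noise. The noise terms are independent of each other and of the settings, with mean zero and variance at most a known $\sigma^2$. Independent measurement errors on the axes give $\sigma^2$ of order $m$. No signals are recorded, and $U$ and $\mu$ are never measured.

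Unless stated otherwise, $C$, $c$ and $\alpha\in(0,1)$ denote positive constants that depend only on $(\rho,B,q,\psi,r_0)$. They may change from line to line.

## III. Safe Tuning Via Pairwise Additive Components

### A. Additive Decomposition

Let $w=(1-z)\psi\,((1-z)\psi)^*$ and

$$\langle X\rangle=\frac1{2\pi\mathrm i}\oint_{\mathbb T}Xw\,\frac{dz}{z}.$$

Then $E(a)=\langle (Q_av)^*Q_av\rangle$, and $\langle X^*\rangle=\langle X\rangle$ for scalar $X$. The operation $*$ does not conjugate $a$, so this formula extends holomorphically to small complex $a$.

*Lemma 1:* On the complex polydisc $|a|_\infty\le2r_0$, we have $E=\sum_{S\subset\{1,\dots,m\}}E_S$. Here $E_S$ depends only on $(a_j)_{j\in S}$ and vanishes if one of these blocks is zero. With $\|E_S\|$ the supremum over the polydisc and $\beta=b+b^\top+b^\top b$,

$$\sum_{S\ni i}|S|\,\|E_S\|\le L,\qquad \|E_{\{i,l\}}\|\le C\beta_{il},\qquad \sum_l\beta_{il}^q\le C, \tag{3}$$

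where $L=\langle1\rangle B^2\sum_{k\ge1}(k+1)k^24^{-k}$.

*Proof:* Expand both factors $Q_av$ in Neumann series. A term is indexed by two walks from a common root, of total length $k$. Assign it to the set $S$ of indices at its $k$ nonroot positions. Since $|p_{a_j}|\le1/(4B)$ on $\mathbb T$, the term is at most $\langle1\rangle B^2(4B)^{-k}$ times the product of $b$ over its edges.

Fix one position to be $i$ and sum over the others. Each edge contributes at most $B$. There are $k+1$ ways to split the length and $k$ choices of position, and $|S|\le k$. This proves the first bound.

If $S=\{i,l\}$, then $i$ and $l$ occupy either adjacent positions or the two positions next to the root. This gives a factor of at most $\beta_{il}$, and the remaining edges are summed as before. The last bound follows from $(x+y)^q\le x^q+y^q$. □

Write $E_i(t)$ and $E_{il}(t,s)$ for the components of orders one and two. Let $\mathbf E(t,s)$ be the matrix with entries $E_{il}(t,s)$ and zero diagonal.

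### B. Trial Design and Certified Set

Fix $h\le1/4$ and an $h$-net $\Gamma$ of $\mathcal K$ with $0\notin\Gamma$ and $|\Gamma|\le h^{-3}$. In a *random trial*, each loop independently keeps $a_i=0$ with probability $1-h$ and otherwise draws $a_i$ uniformly from $\Gamma$. For $t\in\Gamma$, define the centered contrast

$$\xi_{i,t}=\frac{|\Gamma|}{h}\mathbf 1\{a_i=t\}-\frac1{1-h}\mathbf 1\{a_i=0\}.$$

The family $\mathcal T$ of test functions contains all $\xi_{i,t}$. For all $t,s\in\Gamma$, it also contains:

- if $q<1$, the products $\xi_{i,t}\xi_{l,s}$ with $i\ne l$;
- if $q=1$, the sums $\sum_{i\ne l}x_iy_l\xi_{i,t}\xi_{l,s}$, where $x$ and $y$ range over a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points.

Set $n_1=\lceil4C_0(m+\sigma^2)h^{-18}\rceil$ and $n_2=\lceil8\log(|\mathcal T|/\delta)\rceil$. The constant $C_0$ appears in (14) and depends only on $L$.

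**Algorithm 1: Safe tuning from pairwise components.**

1. Run $n_1n_2$ independent pairs of random trials $(a,a')$, with measurements $(Y,Y')$.
2. For each $\varphi\in\mathcal T$, average $(Y-Y')\varphi(a)$ over $n_2$ blocks of $n_1$ pairs. Let $\hat\varphi$ be the median of these averages.
3. Retain every model whose error energy $\tilde E$ satisfies $|\mathbb E[\tilde E(a)\varphi(a)]-\hat\varphi|\le h$ for all $\varphi\in\mathcal T$.
4. Let $\hat{\mathcal S}$ consist of $0$ and all controllers that are safe for every retained model.
5. Return $\hat{\mathcal S}$ and a point $\hat a\in\hat{\mathcal S}$ that minimizes, to within $\epsilon m/2$, the supremum of $\tilde E$ over the retained models.

If no model is retained, return only the initial controller.

### C. Convergence Analysis

*Theorem 1:* Let Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1)$. Every trial of Algorithm 1 is safe. For $h=c(\epsilon/M)^C$, with probability at least $1-\delta$,

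$$\mathcal S^\epsilon\subset\hat{\mathcal S}\subset\mathcal S^0 \tag{4}$$

and

$$E(\hat a)\le\inf_{a\in\mathcal S^\epsilon}E(a)+\epsilon m. \tag{5}$$

The number of trials is at most

$$C\,(M/\epsilon)^C\,(m+\sigma^2)\times\begin{cases}\log(2m/\delta),&q<1,\\ m+\log(1/\delta),&q=1.\end{cases}$$

For every $h\le 1/4$, the inclusion $\hat{\mathcal S}\subset\mathcal S^0$ holds with probability at least $1-\delta$.

The proof rests on a deterministic statement. On $\mathbb T$, define

$$d_i=|v_i|,\qquad H_{il}=\frac{\bar v_i\,T_{il}\,v_l}{d_id_l}.$$

Thus $H$ is $T$ conjugated by a diagonal unitary matrix. Tildes refer to a second model.

*Theorem 2:* For any two models, put

$$\eta=\max_i\sup_{t\in\mathcal K}|E_i(t)-\tilde E_i(t)|+\sup_{t,s\in\mathcal K}\|\mathbf E(t,s)-\tilde{\mathbf E}(t,s)\|.$$

Then, with $C$ and $\alpha$ independent of $m$,

$$\sup_{\mathbb T}\Big(\|H-\tilde H\|+\max_i|d_i-\tilde d_i|\Big)\le C\eta^\alpha .$$

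The idea is to continue the cost of one loop analytically to the edge of stability, where it has a pole. No trial is run there. The poles lie on straight lines, and the direction of each line identifies a frequency. The scalar cost can therefore be resolved frequency by frequency. Integral action then separates the axes near frequency zero.

We use a standard form of propagation of smallness. Let $\Omega\subset\mathbb C^n$ be open and connected, and let $\Omega_0\subset\Omega$ be compact. Let $\mathcal J\Subset\Omega$ be a ball of $\mathbb R^n$ or, if $n=1$, an arc of $\mathbb T$. There are $C$ and $\alpha$, depending only on these sets, such that every holomorphic $f$ on $\Omega$ satisfies

$$\sup_{\Omega_0}|f|\le C\,\|f\|_{L^2(\mathcal J)}^{\alpha}\,\big(\sup_\Omega|f|\big)^{1-\alpha}. \tag{6}$$

This is the two-constants theorem [20, Sec. 4.3], applied to one variable at a time and then along a chain of polydiscs. Cauchy's estimate allows the $L^2$ norm in place of the supremum on $\mathcal J$.

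Lemmas 2–5 concern a single loop. Let $\mathcal G$ be the set of holomorphic $g$ on $|z|<\rho$ with real coefficients, $|g|\le B$, $g(0)=0$ and $g(1)=1$. It is compact under locally uniform convergence. For $g\in\mathcal G$, put

$$f_t=1+gp_t,\qquad \tau=p_t/f_t .$$

Call $t$ *stable* if $f_t$ has no zero in $|z|\le1$. Primes on $f_t$ denote derivatives in $z$.

A *weight* is a function $X$ with real coefficients that is holomorphic in $1/\rho<|z|<\rho$. Let $\|X\|_\circ$ be its $L^2$ norm on the two circles $|z|=\rho^{\pm1/2}$.

For $z=e^{\mathrm i\omega}$ with $0<\omega<\pi$ and $g(z)\ne0$,

$$\frac{f_t}{zg}=\frac1{zg}+t_1+(t_0+t_2)\cos\omega+\mathrm i\,(t_2-t_0)\sin\omega. \tag{7}$$

Hence the real $t$ with $f_t(e^{\mathrm i\omega})=0$ form a line $\mathcal L_\omega$ with direction $n_\omega=(1,-2\cos\omega,1)$. This line lies in the plane $t_2-t_0=\gamma_g(\omega)$, where $\gamma_g(\omega)=-\operatorname{Im}(1/(zg))/\sin\omega$. This is the classical slicing of [15], [16].

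*Lemma 2:* Let $g,\tilde g\in\mathcal G$, possibly equal, and let $Z\subset\mathbb T$ be finite. For all but countably many $\gamma\in(-r_0,r_0)$, there are a point $t_\star$ of the plane $t_2-t_0=\gamma$ and a point $\zeta=e^{\mathrm i\omega}\notin Z$, $0<\omega<\pi$, with the following properties, after possibly exchanging $g$ and $\tilde g$.

a) The segment from $t^\circ=(0,0,\gamma)$ to $t_\star$, with $t_\star$ removed, is stable for both functions.

b) The zeros of $f_{t_\star}$ in $|z|\le1$ are exactly $\zeta$ and $\bar\zeta$, and $\tilde f_{t_\star}$ has no other zero there.

c) $\operatorname{Re}\big(f'_{t_\star}(\zeta)/g(\zeta)\big)\ne0$.

*Proof:* The functions $\gamma_g$ and $\gamma_{\tilde g}$ are analytic on finitely many intervals. Discard their critical values and their values on $Z$. These form a countable set.

For any remaining $\gamma$, the solutions of $\gamma_g(\omega)=\gamma$ are zeros of $\operatorname{Im}\overline{zg}+\gamma|g|^2\sin\omega$. This function is analytic on the whole circle and is not identically zero. So the plane contains finitely many lines $\mathcal L_\omega$ of $g$, and likewise of $\tilde g$. Add the lines on which $f_t$ or $\tilde f_t$ vanishes at $z=\pm1$. Their directions are $n_0$ and $n_\pi$.

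The point $t^\circ$ is stable, so it lies in an open cell of this arrangement. No zero crosses $\mathbb T$ within the cell, so the cell is stable for both functions. It is also bounded. Otherwise a sequence of zero-free functions $f_t/|t|$ would converge to a nonzero function $gp_s$ that vanishes at $0$, contrary to Hurwitz's theorem.

Along the ray from $t^\circ$ in direction $(1,2,1)$, the values at $z=1$ increase from a positive number and the values at $z=-1$ are constant. The ray leaves the cell, so some edge lies on a line $\mathcal L_\omega$ with $0<\omega<\pi$. Name the functions so that this line belongs to $g$. Choose $t_\star$ on that edge and on no other line.

Distinct frequencies give distinct directions, and Hurwitz's theorem excludes zeros in $|z|<1$. This proves a) and b). The imaginary part of (7) is $(\gamma-\gamma_g(\omega))\sin\omega$. Differentiating it in $\omega$ gives $\operatorname{Re}(f'_{t_\star}(\zeta)/g(\zeta))=-\gamma_g'(\omega)\sin\omega\ne0$. □

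*Lemma 3:* Let $g_\star$ play the role of $g$ in Lemma 2, with $w(\zeta)\neq0$. There are a neighborhood $\mathcal N\subset\mathcal G$ of $g_\star$, complex balls $V_0\Subset V$ centered at $t_\star$, and an arc $\mathcal J$ around $\zeta$ such that the following hold uniformly for $g\in\mathcal N$. The constants may depend on these choices.

a) For $t\in V$, $f_t$ has simple zeros $\lambda_\pm$ near $\zeta^{\pm1}$ that are holomorphic in $t$. Put
$$\lambda=\lambda_+,\qquad \Lambda=\lambda_+\lambda_--1,\qquad \nu=\frac{f_t'(\lambda)}{g(\lambda)},\qquad \kappa=-\frac1{g(\lambda)^2\nu}.$$
The moduli of $w(\lambda)$, $g(\lambda)$, $\nu$, $\operatorname{Re}\nu$ and $\kappa$ are bounded above and away from zero.

b) For $e^{\mathrm i\omega}\in\mathcal J$, the line $\mathcal L_\omega$ contains a segment $I_\omega\subset V_0$ of fixed length. On it, $\lambda=e^{\mathrm i\omega}$ and $\Lambda=0$.

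c) For a weight $X$ and $k=1,2$, the functions $\langle X\tau^k\rangle$ and $\Lambda^k\langle X\tau^k\tau^*\rangle$ extend from the stable real points of $V$ to holomorphic functions on $V$ bounded by $C\|X\|_\circ$. On $I_\omega$, the extensions satisfy

$$\Lambda\langle X\tau\tau^*\rangle=2|\kappa|^2w(\lambda)\operatorname{Re}X(\lambda), \tag{8}$$

$$\Lambda^2\langle X\tau^2\tau^*\rangle=-2|\kappa|^2w(\lambda)\operatorname{Re}\big(X(\lambda)\kappa\bar\lambda\big). \tag{9}$$

d) Let $\Phi$ be a sum of at most four integrals $\langle X\tau^k\rangle$ or $\langle X\tau^k\tau^*\rangle$, possibly for different $g\in\mathcal N$, with $\|X\|_\circ\le C$. Let $\Theta$ be a product of boundedly many of their functions $\Lambda$ that contains every factor required in c). Then $\sup_{V_0}|\Theta\Phi|\le C\|\Phi\|^\alpha_{L^2(\mathcal K)}$.

*Proof:* Choose $\rho_1\in(1,\sqrt\rho)$ so that $\zeta$ and $\bar\zeta$ are the only zeros of $1+g_\star p_{t_\star}$ in $|z|\le\rho_1$. They are simple by Lemma 2c). Rouché's theorem, the implicit function theorem and continuity give a). Part b) holds because $\mathcal L_\omega$ depends continuously on $(g,\omega)$.

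For c), let $\kappa_\pm=p_t(\lambda_\pm)/f_t'(\lambda_\pm)$, so that $\kappa_+=\kappa$. Near $z=\lambda_\pm$, up to bounded holomorphic terms,

$$\tau=\frac{\kappa_\pm}{z-\lambda_\pm},\qquad \frac{\tau^*}{z}=\frac{\kappa_\mp}{1-\lambda_\mp z}.$$

For stable real $t$, move the contour to $|z|=\rho_1$ and subtract the residues at $\lambda_\pm$. The new integral is holomorphic on $V$. So are the residues, if the integrand has no factor $\tau^*$. With that factor, the residues for $k=1$ and $k=2$ are polynomials in $1/\Lambda$ with bounded holomorphic coefficients. Their leading terms are, respectively,

$$-\frac{(Xw)(\lambda_\pm)\,\kappa_+\kappa_-}{\Lambda},\qquad \frac{(Xw)(\lambda_\pm)\,\kappa_\pm^2\kappa_\mp\lambda_\mp}{\Lambda^2}.$$

For real $t$, the two residues are complex conjugates. This proves c).

For d), pick a point $t^1\in V_0$ on the stable segment of Lemma 2a). After shrinking $\mathcal N$, $|f_t|$ is bounded below on $|z|\le1$ for all $t$ in a fixed connected complex neighborhood of $[t^\circ,t^1]$. There $\Phi$ is holomorphic and bounded. Apply (6) to carry its smallness from a real ball around $t^\circ$ to a real ball around $t^1$. Then apply (6) to $\Theta\Phi$ on $V$. □

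In each proof below, *small* means at most $C\eta^\alpha$, for the $\eta$ of that proof.

*Lemma 4:* Let $g\in\mathcal G$, and let $X_1,\dots,X_4$ be weights with $X_3=X_3^*$. Put $\|X\|_\circ^2=\sum_j\|X_j\|_\circ^2$ and

$$\Phi(t)=\langle X_1\tau+X_2\tau^2+X_3\tau\tau^*+X_4\tau^2\tau^*\rangle .$$

Then $\sup_{\mathbb T}|X_3|\le C\|\Phi\|_{L^2(\mathcal K)}^\alpha\|X\|_\circ^{1-\alpha}$.

*Proof:* Normalize $\|X\|_\circ=1$ and let $\eta=\|\Phi\|_{L^2(\mathcal K)}$. Finitely many neighborhoods from Lemma 3 cover $\mathcal G$, so it suffices to work in one of them.

By Lemma 3d), $\Lambda^2\Phi$ is small on $V_0$. On $I_\omega$, only its last term survives. By (9), $\operatorname{Re}(y\bar\nu)$ is small there, where $y=X_4(\lambda)\bar\lambda/g(\lambda)^2$ is constant along $I_\omega$.

Moving $t$ by $sn_\omega$ changes $\nu$ by $s\,p'_{n_\omega}(\lambda)=2\mathrm is\sin\omega$. Comparing the two ends of $I_\omega$ shows that $\operatorname{Im}y$ is small. Since $\operatorname{Re}\nu$ is bounded away from zero, $\operatorname{Re}y$ is small too. Thus $X_4$ is small on $\mathcal J$, and by (6) on $\mathbb T$.

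The last term of $\Phi$ is therefore small on $\mathcal K$. Remove it, and apply Lemma 3d) to the rest with $\Theta=\Lambda$. Since $X_3$ is real on $\mathbb T$, (8) shows that it is small on $\mathcal J$. By (6), it is small on $\mathbb T$. □

*Lemma 5:* Consider triples $(g,A,\ell)$ in which $g\in\mathcal G$, and $A$ and $\ell$ are weights bounded by $B^4$ with $A=A^*$ and $A(1)\ge B^{-2}$. Put

$$F(t)=\langle A\tau\tau^*-2\ell\tau\rangle. \tag{10}$$

For two such triples, let $\eta=\sup_{\mathcal K}|F-\tilde F|$. Then $\sup_{\mathbb T}(|g-\tilde g|+|A-\tilde A|)\le C\eta^\alpha$.

*Proof:* *Uniqueness.* Suppose that $\eta=0$. Apply Lemma 2, with $Z$ the zeros of $wA\tilde A$ on $\mathbb T$. By analyticity, $F=\tilde F$ on the stable segment. By (8), $|F|\to\infty$ at $t_\star$. So $\tilde f_{t_\star}$ has a zero on $\mathbb T$, and by Lemma 2b) it vanishes at $\zeta$. Hence $g(\zeta)=\tilde g(\zeta)=-1/p_{t_\star}(\zeta)$.

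By (7), $\zeta$ determines $\gamma$. Uncountably many $\gamma$ thus give uncountably many such $\zeta$, and $g=\tilde g$.

*Reduction to a neighborhood.* The pairs of triples form a compact set on which $\eta$ is continuous. Every pair with $\eta=0$ has $g=\tilde g$. It therefore has an open neighborhood in which $g$ and $\tilde g$ lie in one set $\mathcal N$ of Lemma 3 and $|A|\ge c$ on $\mathcal J$. Finitely many such neighborhoods cover $\{\eta=0\}$. Outside them, $\eta$ is bounded below and the claim is trivial.

*Local estimate.* By Lemma 3d),

$$\Lambda\tilde\Lambda(F-\tilde F)=\tilde\Lambda\,(\Lambda F)-\Lambda\,(\tilde\Lambda\tilde F)$$

is small on $V_0$. On the segment $I_\omega$ of $g$, we have $\Lambda=0$, and $|\Lambda F|\ge c$ by (8). Hence $\tilde\Lambda=|\tilde\lambda|^2-1$ is small on $I_\omega$. Its second derivative is bounded, so its derivative along $I_\omega$ is small at the midpoint $t$.

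Write $\tilde\lambda=|\tilde\lambda|e^{\mathrm i\tilde\omega}$ at this point. Implicit differentiation gives $\partial_{n_\omega}\tilde\lambda=-p_{n_\omega}(\tilde\lambda)/\tilde\nu$. Therefore

$$\partial_{n_\omega}\log|\tilde\lambda|=-\operatorname{Re}\frac{\tilde\lambda+\tilde\lambda^{-1}-2\cos\omega}{\tilde\nu}=-2(\cos\tilde\omega-\cos\omega)\operatorname{Re}\frac1{\tilde\nu}+O(|\tilde\Lambda|).$$

The factor $\operatorname{Re}(1/\tilde\nu)$ is bounded away from zero, and both frequencies stay away from $0$ and $\pi$. So $\tilde\omega-\omega$ is small, and hence so is $\tilde\lambda-e^{\mathrm i\omega}$.

It follows that $\tilde f_t(e^{\mathrm i\omega})=((\tilde g-g)p_t)(e^{\mathrm i\omega})$ is small. Also $|p_t(e^{\mathrm i\omega})|=1/|g(e^{\mathrm i\omega})|\ge1/B$. Thus $g-\tilde g$ is small on $\mathcal J$, and by (6) on $\mathbb T$.

Replacing $\tilde g$ by $g$ now changes $\tilde F$ by a small amount on $\mathcal K$. Lemma 4 with $X_3=A-\tilde A$ completes the proof. □

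**Proof of Theorem 2**

*Step 1: One loop.* By (1) and the Sherman–Morrison formula, setting $a_i=t$ changes $v$ to $v-\tau\,T_{\cdot i}v_i$, where $\tau$ is formed from $g_i=T_{ii}$. So $E_i$ has the form (10), with

$$g_i=T_{ii},\qquad A_i=(T^*T)_{ii}\,v_iv_i^*,\qquad \ell_i=(v^*T)_i\,v_i .$$

These triples satisfy the hypotheses of Lemma 5, because $T(1)=I$ and the column sums of $b$ are at most $B$. Hence $g_i-\tilde g_i$ and $A_i-\tilde A_i$ are small on $\mathbb T$, uniformly in $i$.

*Step 2: Two loops.* Let $l\ne i$, and let $a$ have $a_l=s$ and all other blocks zero. The function $E_i(t)+E_{il}(t,s)$ is given by the formula of Step 1, with $(T,v)$ replaced by $(Q_aT,Q_av)$.

Fix $k\in\{0,1\}$, and let a dot denote $\partial/\partial s_k$ at $s=0$. Then $\dot T=-z^kT_{\cdot l}T_{l\cdot}$ and $\dot v=-z^kT_{\cdot l}v_l$. Consequently,

$$\dot g_i=-z^kT_{il}T_{li},\qquad \dot A_i=-z^kK_{il}-(z^kK_{il})^*,$$

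$$\dot\ell_i=-z^{-k}v_l^*(T^*T)_{li}v_i-z^k(v^*T)_lT_{li}v_i-z^k(v^*T)_iT_{il}v_l,$$

where

$$K_{il}=(T^*T)_{ii}\,v_i^*T_{il}v_l+v_iv_i^*\,(T^*T)_{il}T_{li}. \tag{11}$$

Set $K_{ii}=0$. Since $\dot\tau=-\dot g_i\tau^2$, the function $\partial_{s_k}E_{il}(t,0)$ has the form in Lemma 4, with $g=g_i$ and

$$(X_1,X_2,X_3,X_4)=(-2\dot\ell_i,\ 2\ell_i\dot g_i,\ \dot A_i,\ -2A_i\dot g_i).$$

Collect these weights into matrices $\mathbf X_1,\dots,\mathbf X_4$, indexed by $(i,l)$ and with zero diagonals. Their entries are at most $C\beta_{il}$ on the annulus, so their norms are at most $C$ there.

Fix a real unit vector $y$. Let $\Phi_i$ be the function of Lemma 4 for $g_i$ and the weights $X^{(i)}_j=((\mathbf X_j-\tilde{\mathbf X}_j)y)_i$. Then $\sum_i\|X^{(i)}\|_\circ^2\le C$. For $t\in\mathcal K$,

$$\Big|\Phi_i(t)-\big(\partial_{s_k}(\mathbf E-\tilde{\mathbf E})(t,0)\,y\big)_i\Big|\le C\sup_{\mathbb T}|g_i-\tilde g_i|\sum_j\|(\tilde{\mathbf X}_jy)_i\|_{L^2(\mathbb T)} .$$

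The matrix $\partial_{s_k}(\mathbf E-\tilde{\mathbf E})(t,0)$ has small norm. To see this, apply (6) and Cauchy's estimate to its bilinear forms in the variable $s$, using the bound (3). Together with Step 1, this shows that $\sum_i\|\Phi_i\|^2_{L^2(\mathcal K)}$ is small. Lemma 4 and Hölder's inequality give

$$\sum_i\sup_{\mathbb T}|X_3^{(i)}|^2\le C\Big(\sum_i\|\Phi_i\|^2_{L^2(\mathcal K)}\Big)^{\alpha}\Big(\sum_i\|X^{(i)}\|_\circ^2\Big)^{1-\alpha},$$

which is small with no factor of $m$.

On $\mathbb T$, we have $\mathbf X_3=-2\operatorname{Re}(z^kK)$ entrywise. Since $y$ was arbitrary, the cases $k=0$ and $k=1$ together show that $|\sin\omega|\,\|K-\tilde K\|$ is small at every $z=e^{\mathrm i\omega}$.

*Step 3: Separation of the axes.* Work on the arc $\omega_0\le\omega\le2\omega_0$, with $\omega_0$ small and still to be chosen. By (2), $\|H-I\|\le C\omega_0$ there, and hence $A_i\ge c$. The same holds for the second model.

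Let $\Psi_{il}=(H^*H)_{il}H_{li}$ for $i\ne l$, and $\Psi_{ii}=0$. The definition of $A_i$ and (11) become

$$d_i^2=\frac{A_i}{|g_i|^2+\sum_{l\ne i}|H_{li}|^2},\qquad H_{il}=\frac{d_i}{A_id_l}\big(K_{il}-d_i^2\Psi_{il}\big)\quad(i\ne l), \tag{12}$$

and $H_{ii}=g_i$. At a point of the arc, put $x=\|H-\tilde H\|$ and

$$\theta=\|K-\tilde K\|+\max_i\big(|g_i-\tilde g_i|+|A_i-\tilde A_i|\big).$$

The first identity in (12) gives $\max_i|d_i-\tilde d_i|\le C\theta+C\omega_0x$.

The matrix $\Psi$ is the entrywise product of the off-diagonal parts of $H^*H$ and $H^\top$, each of norm at most $C\omega_0$. The spectral norm is submultiplicative for entrywise products, so $\|\Psi-\tilde\Psi\|\le C\omega_0x$.

The second identity in (12) multiplies $K$ and $\Psi$ only by bounded diagonal matrices. It gives

$$x\le C\theta+C\omega_0x,$$

with $C$ independent of $\omega_0$. Fix $\omega_0$ so that $C\omega_0\le1/2$. By Steps 1 and 2, $\theta$ is small. Hence $H-\tilde H$ and all $d_i-\tilde d_i$ are small on the arc.

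*Step 4: All frequencies.* On $\mathbb T$, we have $d_i^2=v_iv_i^*$ and $d_iH_{il}d_l=v_i^*T_{il}v_l$. The right-hand sides are holomorphic on the annulus. The first is bounded by $B^2$, and the second forms a matrix of norm at most $B^3$. Apply (6) to the differences between the two models, using bilinear forms for the matrix. These differences are therefore small on all of $\mathbb T$. Since $d_i,\tilde d_i\ge1/B$, the theorem follows. □

**Proof of Theorem 1**

All trials lie in $\mathcal K^m$, so they are safe.

*Step 1: Moments.* Multiplying by $\xi_{i,t}$ and taking the expectation forms the difference between $a_i=t$ and $a_i=0$. A component $E_S$ that involves a further loop is nonzero with probability at most $h$. Hence (3) gives, for every model,

$$|\mathbb E[E\,\xi_{i,t}]-E_i(t)|\le hL,\qquad \sum_{l\ne i}\big|\mathbb E[E\,\xi_{i,t}\xi_{l,s}]-E_{il}(t,s)\big|\le hL. \tag{13}$$

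The second bound also holds for the sum over $i$.

*Step 2: Estimation.* Changing one block $a_i$ changes $E$ by at most $2L$. By McDiarmid's inequality, $E(a)-E(a')$ has $L^4$ norm at most $CL\sqrt m$.

Every $\varphi\in\mathcal T$ has mean zero and $L^4$ norm at most $Ch^{-8}$. For single contrasts and products, this follows from $|\xi_{i,t}|\le h^{-4}$. For the sums used when $q=1$, write $\varphi$ as a product of two linear forms minus a diagonal term bounded by $h^{-8}$, and apply Hoeffding's inequality to each form.

Thus $(Y-Y')\varphi(a)$ has mean $\mathbb E[E\varphi]$, and

$$\operatorname{Var}\big((Y-Y')\varphi(a)\big)\le C_0(m+\sigma^2)h^{-16}. \tag{14}$$

By Chebyshev's inequality, a block average errs by more than $h$ with probability at most $1/4$. The median does so with probability at most $e^{-n_2/8}$. So the true model is retained with probability at least $1-\delta$. On this event, $\hat{\mathcal S}\subset\mathcal S^0$ for any $h$. We work on this event from now on.

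*Step 3: Retained models are close.* The moments of a retained model are within $2h$ of the true ones. By (13), $|E_i-\tilde E_i|\le Ch$ on $\Gamma$.

If $q<1$, the entries of $\mathbf E-\tilde{\mathbf E}$ are at most $Ch$ on $\Gamma^2$. By (3), their row and column sums are at most $Ch^{1-q}$. If $q=1$, the norm of a matrix is at most twice its largest bilinear form on the net, so (13) gives $\|\mathbf E-\tilde{\mathbf E}\|\le Ch$ on $\Gamma^2$.

By (3) and Cauchy's estimate, $E_i$ and $\mathbf E$ are $C$-Lipschitz on the real cubes. So these bounds extend from $\Gamma$ to $\mathcal K$. By Theorem 2, $\|H-\tilde H\|$ and all $|d_i-\tilde d_i|$ are at most $\vartheta=Ch^\alpha$ on $\mathbb T$.

*Step 4: Transfer to all safe controllers.* Let $a\in\mathcal S^0$, so that $\|\Delta_a\|\le3M$ on $\mathbb T$. Diagonal matrices commute. Therefore, on $\mathbb T$,

$$\det(I+T\Delta_a)=\det(I+H\Delta_a),\qquad \|Q_a\|=\|(I+H\Delta_a)^{-1}\|,$$

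$$|(Q_av)_j|=|((I+H\Delta_a)^{-1}d)_j| .$$

Suppose that $6M^2\vartheta\le1$. Then $I+((1-s)H+s\tilde H)\Delta_a$ has an inverse of norm at most $2M$ for all $s\in[0,1]$. The determinants of the two models therefore have the same winding number, namely zero. By the argument principle, $a$ stabilizes the retained model too.

The resolvent identity bounds the difference of the two inverses by $6M^3\vartheta$. Now use $\|d\|\le B\sqrt m$, the formula $u_a=(C^0+\Delta_a)\psi Q_av$, and the diagonal form of $R$. This gives

$$|\mu(a)-\tilde\mu(a)|+\frac{|E(a)-\tilde E(a)|+|U(a)-\tilde U(a)|}{m}\le CM^6\vartheta .$$

Choose $h=c(\epsilon/M)^C$ so that $6M^2\vartheta\le 1$ and the right-hand side is at most $\epsilon/2$. Then every $a\in\mathcal S^\epsilon$ is safe for every retained model, which proves (4). On $\hat{\mathcal S}$, the function minimized in the last step of Algorithm 1 lies between $E$ and $E+\epsilon m/2$, which proves (5).

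The number of trials is $2n_1n_2$. Finally, $\log|\mathcal T|\le C\log(2m/h)$ if $q<1$, and $\log|\mathcal T|\le C(m+\log(1/h))$ if $q=1$. □

### D. Complexity Analysis

*a) Sample complexity:* The next theorem shows that the dependence on $m$ in the sparse case cannot be improved for certification.

*Theorem 3:* Let $\psi=1$, $M\ge6$, $R=0$ and $U_{\max}=m$. Let $B$ be sufficiently large in terms of $\rho$ and $q$, and let $m$ be sufficiently large. Suppose that the noise is Gaussian with variance $\sigma^2\ge1$. Consider any adaptive randomized algorithm that knows the reference and makes $N$ trials.

i) Let $\mathcal A=[-M,M]^{3m}$ and $\epsilon\le1$. Suppose that for every plant satisfying the assumptions, with probability at least $3/4$, all trials are safe and (4) holds. Then $N\ge c_M(m+\sigma^2\log m)$, where $c_M>0$ depends only on $M$.

ii) Let $\mathcal A=\mathcal K^m$, with $r_0$ sufficiently small and $\epsilon\le r_0/40$. Suppose that for every such plant, with probability at least $3/4$, the algorithm returns $\hat a\in\mathcal A$ satisfying (5). Then $N\ge c\sigma^2$.

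For $q<1$, $\sigma^2\asymp m$ and fixed $M$, $\epsilon$ and $\delta\le1/4$, the worst-case number of trials for safe certification is therefore $\Theta(m\log m)$.

*Proof:* Let $C^0=I$, and let $r$ be a unit pulse on every axis. Let $\Pi$ be the adjacency matrix of a matching or a diagonal matrix of signs. Define

$$T=zI+\tfrac12z(1-z)\Pi,\qquad P=(I-\tfrac12z\Pi)^{-1}T .$$

Then $W^{-1}=I-\frac12z\Pi$, and each $v_j$ is $1$ or $1\pm z/2$. All assumptions hold.

i) Take $\Pi$ from a matching. Consider the controller with $a_i=a_l=(2/3,0,0)$ and all other blocks zero. If $\{i,l\}$ is not an edge, then $Q_a=I-T\Delta_a/(1+2z/3)$, so $\mu(a)\le5$. If it is an edge, then

$$\det(I+T\Delta_a)=(1+2z/3)^2-z^2(1-z)^2/9 .$$

This is positive at $z=0$ and negative at $z=-1$, so the controller is not stabilizing. Thus (4) determines the matching.

Let $F_0$ be the error energy of an unmatched loop, and put $E_\circ(a)=\sum_j\min\{F_0(a_j),2M^2\}$. Modify the experiment so that unsafe trials return $E_\circ(a)$ plus noise. The two experiments agree until the first unsafe trial, so the algorithm still finds the matching with probability at least $3/4$. In a safe trial, each unmatched loop or matched pair contributes at most $CM^2$ to $E$.

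First use the $\binom m2$ matchings with one edge. The mean response is always within $CM^2$ of $E_\circ$. Each trial therefore contributes at most $CM^4/\sigma^2$ to the divergence from the experiment with mean $E_\circ$. Fano's inequality [21] gives $N\ge c_M\sigma^2\log m$.

Next use all maximum matchings, of which there are at least $e^{cm\log m}$. The mean response lies in $[0,CM^2m]$. Each trial therefore carries at most $\frac12\log(1+CM^4m^2)$ nats, and Fano's inequality gives $N\ge c_Mm$.

ii) Take $\Pi$ diagonal, with independent uniform signs. The loops are uncoupled. At $t=0$, the derivative of a loop's error energy in $t_1$ is $-3/2$ if $\Pi_{jj}=1$ and $1/2$ if $\Pi_{jj}=-1$. For small $r_0$, this derivative keeps its sign on $\mathcal K$ and has modulus at least $1/4$.

A loop whose coordinate $t_1$ does not have the sign $\Pi_{jj}$ therefore loses at least $r_0/4$. So (5) requires at least nine tenths of the signs to be correct. The expected fraction of wrong signs is then at most $0.35$.

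Flipping one sign changes $E$ by at most $C$ on $\mathcal K^m$. By Pinsker's inequality and Assouad's lemma [21], the expected fraction is at least $\frac12(1-C\sqrt N/\sigma)$. Hence $N\ge c\sigma^2$. □

*b) Computational cost:* The trials need no acquisition function and can be scheduled in advance. Steps 3–5 of Algorithm 1 involve a set of models and a nonconvex minimization. No bound on their running time is claimed. The constants and the exponent of $M/\epsilon$ come from compactness arguments and may be very large. The validity of the safety certificate does not depend on knowing them.

## IV. Examples

The following examples are analytical. No hardware experiments are reported.

### A. One Gain Does Not Suffice

Take $m=1$, $P=kz$ with $k>0$, $r=1+z$, $R=1$, and the integral controller $\theta/(1-z)$. From any stabilizing initial gain, the assumptions hold with $\psi=1+z$ and suitable constants. The error is $(1-z^2)/(1-(1-k\theta)z)$. Summing the series gives

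$$E=2,\qquad U=2\theta/k\qquad\text{for all }0<\theta<2/k .$$

Both metrics are affine in the gain up to the point of instability, and $E$ carries no information about $k$. The certificate of Theorem 1 is therefore impossible if only this gain is varied. With all three gains, the direction $n_\omega$ is available: it changes the controller while leaving its response at frequency $\omega$ fixed. Lemmas 4 and 5 use this direction to resolve the cost by frequency.

### B. The Objective Lies in No Gaussian RKHS

Take any model and any loop $i$, and restrict $E$ to the segment of Lemma 2 for $g_i$, with $Z$ the zeros of $wA_i$. The direction $n$ of this segment is parallel to the plane $t_2-t_0=\gamma$ and transverse to $\mathcal L_\omega$. By (7), $p_n(\zeta)/\zeta$ is real and nonzero. Hence

$$\partial_n\log|\lambda|=-\frac{p_n(\zeta)}{\zeta}\operatorname{Re}\frac1\nu\ne0\qquad\text{at }t_\star .$$

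By (8), $1/E$ has a simple zero at $t_\star$. So it is not the square of an entire function.

Since $r_0$ may be taken arbitrarily small, $E^{-1/2}$ agrees with no entire function on any neighborhood of the initial controller. Every function in the RKHS of a Gaussian kernel, or of a finite sum of such kernels, is entire [22]. Thus the reciprocal error norm, which is the infinite-horizon form of the objective in [1], lies in none of these spaces for any plant considered here.

## V. Conclusion

For linear plants with integral action, excitation of every axis and approximately sparse coupling, $m$ PID loops can be tuned safely and globally, to a fixed accuracy per axis, from $O(m\log m)$ scalar measurements with noise variance $O(m)$. This order is optimal for certifying the safe set. It establishes, up to a logarithm and for a different algorithm, the scaling proposed in [1]. The cost itself need not be additive, because its first- and second-order additive components determine all the others. Three questions remain open: explicit constants, efficient computation, and whether adaptive trials give nearly linear scaling under dense coupling.
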